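# Melioration learning with long memory in the littering game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner and Witt (2003) show that meliorating players fall into the social trap of their littering game, provided that pollution can be treated as constant over the remembered past. We drop this proviso and study the exact stochastic process for any fixed number of players whose memories initially record the true pay-offs. The following statements hold with probability tending to one. Players with a common learning rate and memory length are trapped if memory is short relative to the time scale of learning or to that of pollution. If it is long relative to both, and initial pollution is below an explicit level, they all stop littering for good. For slow learners with long memories in an initially clean environment we find how far memory lengths may differ. With the original pay-offs, a ratio below 19/12 ensures universal abstention for every number of players, and no larger bound does. If such learners instead form classes with widely separated memory lengths, then for generic pay-offs each class acts like a patient coalition: it abstains exactly when its population share exceeds the ratio of private gain to damage.

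*JEL classification:* C73; D62; D83; Q20

*Keywords:* Melioration; Memory; Frequency-dependent pay-offs; Social traps; Coalitions

## 1. Introduction

A person who judges actions by their average past rewards has fresh information only about what she currently does. Her opinion of an abandoned action dates from the time when she last took it. If her own conduct and that of others have changed the environment in the meantime, she is comparing two epochs as well as two actions.

Both ingredients are present in Brenner and Witt (2003). Their version of melioration learning (Herrnstein and Prelec, 1991) values each action by its pay-offs on the last few occasions on which it was chosen. In their littering game, littering always pays more than abstaining, but it lowers all future pay-offs. Rational players avoid this trap if they are patient enough (see also Joosten et al., 2003). Meliorating players are shown to fall into it whatever the parameters. The proof rests on the authors' Assumption 3′, by which pollution is treated as constant over the remembered past. Yet the remembered past of a rarely used action can be arbitrarily long. We therefore ask what the learning rule does without that assumption. Can memory take the place of patience, and if so, for whom?

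It is known that outdated assessments matter. An action that once disappointed may never be tried again (Denrell and March, 2001), and players who follow their own pay-off assessments can settle on dominated actions (Sarin, 1999; Huck and Sarin, 2004). Synchronized choices can make independent algorithms cooperate (Hansen et al., 2021). Banchio and Mantegazza (2023) use a fluid approximation to trace recurrent cooperation among Q-learners to persistent estimates of rarely used actions. Douglas et al. (2026) obtain cooperation with certainty for symmetric deterministic bandit learners, and with positive probability for certain randomizing ones. The basic mechanism below belongs to this family.

These studies centre on two-player games. We know of no earlier result that gives an exact limit to the heterogeneity which such cooperation tolerates for every number of independently randomizing players. Nor do we know of one that derives, from the learning parameters alone, which subgroups of a population will cooperate. We obtain both for slow learners with long memories.

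Section 2 sets out the model. Section 3 separates short from long memory and reduces the long-memory process, over the whole infinite horizon, to a deterministic system. Section 4 contains the two results on unequal memories, and Section 5 concludes. All proofs are collected in Appendix A.

## 2. Melioration learning in the littering game

There are $N$ players and periods $t=0,1,\dots$. We write $a_I(t)=1$ if player $I$ litters and $a_I(t)=0$ if she abstains. The share of littering players is $l(t)$.

**Assumption 1.** Pollution starts at $q(0)=q_0\in[0,1]$ and follows

$$q(t+1)=(1-\eta)q(t)+\eta\,l(t),\qquad 0<\eta\le 1. \tag{1}$$

Littering pays $\rho-q(t)$ and abstaining pays $-q(t)$, where $0<\rho<1$.

The original game has two players and pay-offs $6-8q$ and $4-8q$. Up to an affine change of units, this is the case $N=2$, $\rho=1/4$.

**Assumption 2.** For each action, player $I$ keeps a list of the pollution levels, and thus of the pay-offs, on the last $k_I$ occasions on which she chose it. Initially all entries equal $q_0$.

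Memory is thus accurate at the start. Afterwards it contains whatever the player has experienced. Let $L_I(t)$ and $C_I(t)$ be the means of the littering list and the abstention list at the beginning of period $t$. The remembered advantage of littering is

$$D_I(t)=\rho-L_I(t)+C_I(t)\in(-1,2). \tag{2}$$

**Hypothesis 1** (Brenner and Witt, 2003). Given the past, the players choose independently. Player $I$ litters with probability $p_I(t)$, where $0<p_I(0)<1$ and

$$p_I(t+1)=p_I(t)+\alpha_I\,p_I(t)(1-p_I(t))D_I(t). \tag{3}$$

We take $0<\alpha_I\le 1/4$ throughout. A player *ends up* with an action if she chooses it in all but finitely many periods.

Limit statements refer to sequences of games, indexed by $n$, in which $N$, $\rho$, $q_0$ and the $p_I(0)$ are fixed, while $\eta$, the $\alpha_I$ and the $k_I$ may vary. "With high probability" means with probability tending to one.

## 3. Short and long memory

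We first show that the conclusion of Brenner and Witt survives without their Assumption 3′ when memory is short.

**Theorem 1.** *(a) The probability that player $I$ does not end up littering is at most*

$$\frac{54\,\alpha_Ik_I}{\rho\,p_I(0)}.$$

*(b) The probability that some player does not end up littering is at most*

$$\frac{180\,\eta}{\rho^{3}}\,\max_I\Big(k_I+\frac1{\alpha_I}\ln\frac1{p_I(0)}\Big).$$

The opposite case is the following.

**Assumption 3** (long memory). $k_{\min}\cdot\min\{\alpha_{\min},\eta\}\to\infty$, where $k_{\min}=\min_Ik_I$ and $\alpha_{\min}=\min_I\alpha_I$.

To analyze it, let $x_I=\ln(p_I/(1-p_I))$. By Eq. (3), $x_I$ changes in each period by $\alpha_IG(\alpha_I,p_I,D_I)$, where

$$G(\alpha,p,D)=\frac1\alpha\ln\frac{1+\alpha(1-p)D}{1-\alpha pD},\qquad G(0,p,D)=D. \tag{4}$$

Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, the function $G$ is continuous and

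$$|G-D|\le\alpha D^2\le|D|/2. \tag{5}$$

On the time scale of a long memory, pollution adjusts instantly and only the sign of $x_I$ matters. This suggests the following *limit system* in continuous time $u\ge0$. Its data are a group $S$ of players, relative memory lengths $\kappa_I>0$, learning rates $\bar\alpha_I\in[0,1/4]$, and a constant background pollution $B$ caused by outsiders. Actions $\bar a_I(u)\in\{0,1\}$ produce the pollution

$$\bar q(u)=B+\frac1N\sum_{I\in S}\bar a_I(u).$$

Let $\bar L_I(u)$ be the mean of $\bar q$ over the last $\kappa_I$ units of time that $I$ has spent littering, any shortfall being filled with the value $q_0$. Define $\bar C_I$ likewise for abstention, and put $\bar D_I=\rho-\bar L_I+\bar C_I$. A *solution* is a path of actions on which $I$ litters when

$$y_I(u)=\int_0^uG(\bar\alpha_I,\bar a_I(s),\bar D_I(s))\,ds \tag{6}$$

is positive and abstains when it is negative. A solution is *regular* if it has finitely many switches and, for each $I$, $y_I$ and $\bar D_I$ never vanish together and the final value $\bar D_I(\infty)$ is not zero.

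**Lemma 1.** *Let Assumption 3 hold and $\alpha_I\to\bar\alpha_I$. Let the players form groups $S_1,\dots,S_g$ with integer scales $K_j$ such that $K_{j+1}/K_j\to\infty$ and $k_I/K_j\to\kappa_I\in(0,\infty)$ for $I\in S_j$. Suppose that, for $j=1,\dots,g$ in turn, the limit system of $S_j$ has a regular solution with background $B_j$. Here $NB_j$ counts all members of later groups and those members of earlier groups whose last action is littering. Then with high probability every player ends up with her last action in these solutions.*

**Theorem 2.** *Let all players have the same $\alpha$ and $k$, with arbitrary initial probabilities.*

*(a) If $k\min\{\alpha,\eta\}\to0$, then with high probability all end up littering.*

*(b) If $k\min\{\alpha,\eta\}\to\infty$, then with high probability all end up abstaining when $q_0<1-\rho$, and all end up littering when $q_0>1-\rho$.*

**Remark.** Part (b) covers fixed $\alpha$ and $\eta$ with $k\to\infty$. In the original game it reverses the outcome whenever $q_0<3/4$. Everybody litters at first, so the memory of abstention is preserved while that of littering deteriorates. The players then return to abstention together. The environment recovers, and now it is the bad memory of littering that is preserved.

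## 4. Melioration with unequal memories

The escape requires the players to stop at about the same time. A player who stops too early finds that abstaining pays badly as well, and may relapse. A player who waits too long finds that littering has become pleasant again, and may never stop. Define

$$\gamma=\begin{cases}\dfrac{4(1-\rho)}{2-\rho},&\rho\le\frac12,\\[2mm]\dfrac1{\rho(2-\rho)},&\rho\ge\frac12,\end{cases}\qquad\qquad\Lambda^*=\min\Big\{\gamma,\;1+\frac1\gamma\Big\}. \tag{7}$$

**Theorem 3.** *Let $q_0=0$, let Assumption 3 hold, and let all $\alpha_I\to0$.*

*(a) If $\limsup\,(\max_Ik_I)/k_{\min}<\Lambda^*$, then with high probability all players end up abstaining, whatever $N$ is.*

*(b) For every $\Lambda>\Lambda^*$ and every sufficiently large $N$ there are $\kappa_I\in\{1,\Lambda\}$ with the following property. If $k_I/k_{\min}\to\kappa_I$ for all $I$, then with high probability one player ends up littering and all others end up abstaining.*

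**Remark.** For the original pay-offs, $\gamma=12/7$ and $\Lambda^*=19/12$. The first term in the minimum guards against the latecomer and the second against relapse. The tolerance $\Lambda^*$ always exceeds 1, and its largest value is the golden ratio. In part (a) the memory lengths may be distributed arbitrarily within their range, and the learning rates may differ by unbounded factors.

Now suppose that memories differ by orders of magnitude.

**Assumption 4.** The players form classes $S_1,\dots,S_g$ with population shares $s_1,\dots,s_g$. There are integers $K_j$ with $K_{j+1}/K_j\to\infty$ and $k_I/K_j\to1$ for $I\in S_j$. No $s_j$ equals $\rho$, and none of the numbers $i/N-q_0$, $i=0,\dots,N$, is a positive odd multiple of $\rho$.

The last sentence excludes only countably many values of $\rho$. For $\rho=1/4$ and $q_0=0$ it says that $N$ is not divisible by four.

**Theorem 4.** *Let Assumptions 3 and 4 hold, and let all $\alpha_I\to0$. Define $h_j$ recursively as one minus the total share of the abstaining classes among $S_1,\dots,S_{j-1}$, where class $S_j$ is called abstaining if*

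$$s_j>\rho\quad\text{and}\quad h_j>q_0+\rho. \tag{8}$$

*With high probability the members of the abstaining classes end up abstaining and all other players end up littering. For $q_0=0$, condition (8) reduces to $s_j>\rho$, so that with high probability*

$$\lim_{t\to\infty}q(t)=\sum_{j:\,s_j<\rho}s_j. \tag{9}$$

**Remark.** Consider a coalition of share $s$ with discount factor $\beta$. One extra period of joint littering gives each member $\rho$ and costs her $s\eta\beta/(1-\beta+\beta\eta)$ in discounted damage. For $\rho=1/4$, the shares $s=1/2$ and $s=1$ give the thresholds $\beta=1/(1+\eta)$ and $\beta=1/(1+3\eta)$ in Theorems 4a and 4b of Brenner and Witt. As $\beta\to1$, abstaining pays if $s>\rho$, which is the condition for a viable coalition in the sense of Schelling (1973).

Eq. (9) is therefore the outcome that would result if each memory class were a patient coalition maximizing its members' pay-offs. Yet nobody observes another player or knows that the classes exist. With $\rho=1/4$ and $q_0=0$, ten players who form one class all abstain. If they form classes of sizes 3, 3, 2 and 2, the four members of the two small classes litter. If they form ten classes, all of them litter, although each has a long memory.

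## 5. Conclusions

Whether melioration leads into the social trap depends on the length of memory, a parameter that disappears when remembered pay-offs are identified with current ones. Short memories lead into the trap. Among slow learners in an initially clean environment, long memories lead out of it if they are sufficiently similar. If they fall into widely separated classes, then generically each class internalizes just the damage that it does to its own members.

The results have limits. They use the accurate initial memory of Assumption 2, and the fact that rule (3) has no floor on experimentation. They do not determine the outcome when $k\min\{\alpha,\eta\}$ is of order one, or for general configurations whose memory ratios are bounded but at least $\Lambda^*$. In the latter case Lemma 1 still gives the answer whenever the limit system has a regular solution.

## Appendix A

**Proof of Theorem 1.** (a) We use a perturbed Lyapunov function, a standard device (Kushner, 1984), and omit the index $I$. For a list $z_1,\dots,z_k$, newest entry first, put

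$$\Psi=\sum_{i=1}^k\frac{k+1-i}{k}\,z_i\in[0,k].$$

Entering a new value $q$ changes $\Psi$ by $q$ minus the old mean of the list. Hence the quantities $\Psi_L$ and $\Psi_C$ of the two lists have conditional mean increments $p(q-L)$ and $(1-p)(q-C)$.

Let $r=1/p$, $w=r-1$ and

$$U=r+\alpha r(w\Psi_L-\Psi_C).$$

By Eq. (3), $\Delta r=-\alpha wD/(1+\alpha(1-p)D)$. Therefore

$$|\Delta r|\le2\alpha w,\qquad r+\Delta r\le\tfrac43r,\qquad\Delta r\le-\alpha wD+4\alpha^2w.$$

The increments of $\Psi_L$ and $\Psi_C$ contribute $\alpha w(C-L)=\alpha w(D-\rho)$ to the conditional mean of $\Delta U$. The changes in their coefficients contribute at most $\alpha k|\Delta r|(2r+\Delta r)\le5\alpha^2krw$. Thus

$$E_t\,\Delta U\le-\alpha w(\rho-9\alpha kr). \tag{A.1}$$

Let $R=\rho/(18\alpha k)$ and let $\zeta$ be the first time at which $r>R$. We may assume $r(0)\le R$, since otherwise the bound is trivial. Up to and including time $\zeta$ we have $r\le4R/3$, and so $r/2\le U\le3r/2$. The stopped process $U$ is a positive supermartingale, which gives $\Pr(\zeta<\infty)\le3r(0)/R$. This is the stated bound.

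Inequality (A.1) also gives $E\sum_{t<\zeta}w(t)<\infty$. Since $1-p\le w$, there are almost surely only finitely many abstentions on $\{\zeta=\infty\}$.

(b) Let $\zeta$ now be the first $t$ such that the total number of abstentions before period $t$ exceeds $N\rho/(4\eta)$. Let $q^\circ(t)=1-(1-q_0)(1-\eta)^t$. By Eq. (1), $0\le q^\circ(t)-q(t)\le\rho/4$ for $t<\zeta$.

As $q^\circ$ is nondecreasing, the time axis splits into at most $5/\rho$ intervals on each of which $q^\circ$ varies by at most $\rho/4$. Fix a player. Call a period *good* if she has already abstained $k$ times in the current interval. At most $5k/\rho$ of her abstentions fall in other periods.

In a good period $t<\zeta$ we have $L\le q^\circ(t)$ and $C\ge q^\circ(t)-\rho/2$. Hence $D\ge\rho/2$ and $\Delta\ln p\ge\alpha(1-p)\rho/4$. In every period $\Delta\ln p\ge-2\alpha(1-p)$. Sum these inequalities up to $\min\{\zeta,t\}$, use $\ln p\le0$, take expectations and let $t\to\infty$. Her expected number of abstentions before $\zeta$ is then at most

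$$\frac{5k}\rho+\frac4\rho\Big(\frac1\alpha\ln\frac1{p(0)}+\frac{10k}\rho\Big)\le\frac{45}{\rho^2}\Big(k+\frac1\alpha\ln\frac1{p(0)}\Big).$$

Summing over the players and applying Markov's inequality bounds $\Pr(\zeta<\infty)$ as claimed. On $\{\zeta=\infty\}$ everybody ends up littering. □

**Proof of Lemma 1.** Put $e_I=1$ if the last action of $I$ is littering and $e_I=-1$ otherwise. Choose an integer $H>2\max_I\kappa_I$ such that none of the limit solutions has a switch after $H-2\max_I\kappa_I$. Then $e_Iy_I(H)>0$ and $e_I\bar D_I(H)=|\bar D_I(\infty)|>0$.

*Step 1: one group on a bounded interval.* The conditional mean of $|a_I(t)-p_I(t)|$ is at most $2e^{-|x_I(t)|}$. Hence there are $\varepsilon_n\to0$ and events $E_n$ with $\Pr(E_n)\to1$ on which, for all $j$ and all $I\in S_j$,

$$\sum_{t<HK_j}|a_I(t)-p_I(t)|\,\mathbf 1\big\{|x_I(t)|\ge\sqrt{\alpha_IK_j}\big\}\le\varepsilon_nK_j. \tag{A.2}$$

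Fix $j$ and write $K=K_j$. Read all sequences as functions of $u$ through $t=\lfloor Ku\rfloor$, and put $y_I^n=x_I/(\alpha_IK)$. For each $n$, possibly along a subsequence, take a sample path in $E_n$ on which exactly $NB_j$ outsiders litter in all but $o(K)$ of the first $HK$ periods. We claim that for $I\in S_j$,

$$a_I,\,p_I\to\bar a_I\ \text{ and }\ q\to\bar q\ \text{ in }L^1[0,H],\qquad D_I\to\bar D_I\ \text{ and }\ y_I^n\to y_I\ \text{ uniformly}. \tag{A.3}$$

Let $u^*$ be the supremum of those $u\le H$ for which all $a_I$ and $p_I$, $I\in S_j$, converge to $\bar a_I$ in $L^1[0,u]$. By boundedness they converge in $L^1[0,u^*]$. Since $\eta K\to\infty$, the averaging in Eq. (1) is an approximate identity, so $q\to\bar q$ in $L^1[0,u^*]$. Up to an error $O(1/K)$,

$$L_I(u)=q_0+\frac K{k_I}\int_0^ua_I(s)\,(q(s)-q_0)\,\mathbf 1\Big\{\int_s^ua_I\le\frac{k_I}K\Big\}\,ds.$$

The set of $s$ with $\bar a_I(s)=1$ and $\int_s^u\bar a_I=\kappa_I$ is null. Therefore $L_I(u)\to\bar L_I(u)$ for $u\le u^*$, and likewise $C_I(u)\to\bar C_I(u)$. The means change by at most $1/k_I$ per period, so the convergence is uniform. By continuity of $G$, also $y_I^n\to y_I$ uniformly on $[0,u^*]$.

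Suppose that $u^*<H$. Whatever the actions, $D_I$ and $y^n_I$ change by $O(1/K)$ per period. If $y_I(u^*)\ne0$, then $y_I^n$ and $y_I$ keep its sign and stay away from zero on a short interval after $u^*$. If $y_I(u^*)=0$, regularity gives $\bar D_I(u^*)\neq0$. Then $D_I$ and $\bar D_I$ keep that sign and stay away from zero on a short interval, and by (5) so do the corresponding values of $G$.

In both cases, at each $u>u^*$ in a short interval, $y_I(u)\neq0$, and $y^n_I(u)$ eventually has the same sign and is bounded away from zero. Since $\alpha_IK\to\infty$, we get $p_I(u)\to\bar a_I(u)$, and the indicator in (A.2) is eventually one. Thus $p_I$ and $a_I$ converge in $L^1$ beyond $u^*$, a contradiction. This proves (A.3).

*Step 2: stray choices.* For $I\in S_j$, call an abstention in a period $t<\rho k_I/2$ an *early stray*. Call a choice other than her last action in a period $t\ge HK_j$ a *late stray*. Choose $\nu_n$ with $\alpha_{\min}\nu_n\to\infty$ and $\nu_n=o(k_{\min})$. Let $\zeta$ be the first $t$ such that more than $\nu_n$ strays have occurred before period $t$. It suffices to prove $\Pr(\zeta<\infty)\to0$.

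For $t<\rho k_I/2$ we have $D_I(t)\ge\rho-t/k_I\ge\rho/2$. By (5), $x_I(t)\ge x_I(0)+\alpha_I\rho t/4$. The expected number of early strays is therefore $O(1/\alpha_{\min})$.

Now work on $E_n\cap\{\zeta>HK_j\}$. For large $n$ we have $HK_j<\rho k_I/2$ for all $I$ in later groups. So exactly $NB_j$ outsiders litter in all but $HK_{j-1}+\nu_n=o(K_j)$ of the first $HK_j$ periods, where $K_0=0$. Step 1 applies to every selection of such paths, and hence (A.3) holds uniformly over them.

Let $q_j^*$ be the final value of $\bar q$ for group $j$. This level already counts all later groups as littering. Consequently, for $t\ge HK_j$, $l(t)$ can exceed $q_j^*$ only in periods with a stray. Eq. (1) then gives

$$\sum_{HK_j\le s<t}(q(s)-q_j^*)^+\le\frac1\eta+\nu_n=o(k_{\min})\qquad(HK_j\le t<\zeta). \tag{A.4}$$

Take $I\in S_j$ and consider the list of her last action. By (A.3) and the choice of $H$, its entries at time $HK_j$ come from the preceding $2\kappa_IK_j$ periods, and their total excess over $q_j^*$ is $o(k_I)$. By (A.4), its mean stays below $q_j^*+o(1)$ for $HK_j\le t<\zeta$. In the limit solution this mean equals $q_j^*$ at time $H$, and a lower mean only favours the action. The mean of her other list changes by at most $\nu_n/k_I=o(1)$ during these periods.

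Hence there is a constant $\delta>0$ such that, for large $n$, $e_ID_I(t)\ge2\delta$ in all these periods. By (5), on $E_n$,

$$e_Ix_I(t)\ge\alpha_I\delta\,(t-HK_j)\qquad(HK_j\le t<\zeta). \tag{A.5}$$

Count, over all times and all sample paths, the late strays made by a player while her inequality in (A.5) holds. Their expected number is at most $\sum_I\sum_{s\ge0}e^{-\alpha_I\delta s}=O(1/\alpha_{\min})$. On $E_n\cap\{\zeta<\infty\}$ these strays and the early ones together number more than $\nu_n$. Markov's inequality completes the proof. □

**Proof of Theorem 2.** (a) Let $\varepsilon=k\min\{\alpha,\eta\}<1$. If $\alpha k\le\sqrt\varepsilon$, apply Theorem 1(a) to each player. Otherwise $\eta k=\varepsilon$ and $\eta/\alpha\le\sqrt\varepsilon$, and Theorem 1(b) applies. In either case the failure probability is $O(\sqrt\varepsilon)$.

(b) It suffices to treat subsequences along which $\alpha$ converges. Take one group, with $B=0$ and $\kappa_I=1$, whose members act alike. While they litter, $\bar D$ is nonincreasing and moves from $\rho$ to $\rho-1+q_0$.

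If $q_0>1-\rho$, it stays positive and they litter for ever. If $q_0<1-\rho$, then $y$ returns to zero. At that moment $\bar D<0$, because $\bar D$ has been negative before and is nonincreasing. From then on $\bar q=0$, so $\bar C$ and $\bar D$ are nonincreasing and the players abstain for ever. Both solutions are regular, and Lemma 1 applies. □

For Theorem 3 we need a calculation. Given a function $z\ge0$, let $Z(u)=\int_0^uz$ for $u\ge 0$ and $Z(u)=0$ for $u<0$. Put

$$Y(u;v,\kappa,z)=vu-\frac1\kappa\int_{u-\kappa}^uZ(s)\,ds.$$

This expression is nonincreasing in $Z$ and nondecreasing in $\kappa$. Write $\chi_d$ for the indicator of $[0,d]$, and let

$$f(v)=\frac{v(2-v)}{2(1-v)}\qquad(0<v<1).$$

The ratio $f(v)/v$ is increasing and exceeds 1.

**Lemma 2.** *Let $v>0$. The function $Y(\cdot\,;v,\kappa,\chi_d)$ is positive on $(0,\infty)$ unless $v<1$ and $d\ge\kappa f(v)$. If $v<1$ and $d>\kappa f(v)$, then it has a first positive zero, and its derivative there is negative. In that case, with $T=d+(1-v)\kappa$,*

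$$Y(u;v,\kappa,\chi_d)=(1-v)(\kappa f(v)-d)+\frac{(T-u)^2}{2\kappa}\qquad(\max\{d,\kappa\}\le u\le T). \tag{A.6}$$

**Proof.** We have $Y'(u)=v-\kappa^{-1}(\min\{u,d,\kappa,d+\kappa-u\})^+$. This is positive near zero. It is never negative if $v\ge1$ or $d\le v\kappa$. Otherwise it is negative exactly on $(v\kappa,T)$, and

$$Y(T)=vT-d+v^2\kappa/2=(1-v)(\kappa f(v)-d).$$

On the interval in (A.6), $Y'(u)=(u-T)/\kappa$. All claims follow. □

**Proof of Theorem 3.** Passing to subsequences, we may assume that $k_I/k_{\min}\to\kappa_I$, with smallest value 1 and largest value $\Lambda$. We apply Lemma 1 with one group, $B=0$ and $G=\bar D$.

A player with memory $\kappa$ has $y(u)=Y(u;\rho,\kappa,\bar q)$ until she first stops littering, at a time $\tau$. Put $V=\bar L(\tau)-\rho$. For as long as she then abstains,

$$-y(\tau+u)=Y(u;V,\kappa,\bar q(\tau+\cdot)). \tag{A.7}$$

If $\bar q\equiv1$, she stops at $\kappa\theta$, where $\theta=2\rho$ for $\rho\le1/2$ and $\theta=1/(2(1-\rho))$ for $\rho\ge1/2$. Her $V$ is then $\min\{\rho,1-\rho\}$. Note that $\gamma=\theta/f(\rho)\in(1,2)$. Write $\lambda=1+1/\gamma$. Then $\lambda>3/2$ and $\Lambda^*<5/3$.

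(a) Let $\Lambda<\Lambda^*$. Construct a path on which each player litters until the first positive zero of $Y(\cdot\,;\rho,\kappa,\bar q)$ and abstains ever after. Then $\bar q$ is nonincreasing and $\chi_\theta\le\bar q\le1$ almost everywhere. Since $\kappa<\gamma$, Lemma 2 gives

$$\kappa\theta\le\tau<\theta+(1-\rho)\kappa\le T^*:=\theta+(1-\rho)\Lambda. \tag{A.8}$$

We show for each player that $V>0$ and that the right side of (A.7) is positive for all $u>0$. The path is then a regular solution, with $\bar D(\infty)=-V$.

Let $\sigma=\bar q(\tau+)<1$. For every $b\in[0,\sigma]$,

$$\bar q\ge b+(1-b)\chi_\theta\quad\text{almost everywhere on }[0,\tau]. \tag{A.9}$$

*Case 1: $\tau>\kappa$.* By (A.8), the interval $[\tau-\kappa,\tau]$ overlaps $[0,\theta]$ in a length greater than $\rho\kappa$. Hence (A.9) gives $V>\sigma(1-\rho)\ge0$. Littering ceases within $d=T^*-\tau$ units of time after $\tau$, and

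$$d<(1-\rho)\gamma\le\frac{1-\rho}{\rho(2-\rho)}\le\frac{(1-\rho)(1+\rho)}{2\rho}=f(1-\rho).$$

The right side of (A.7) exceeds $\sigma Y(u;1-\rho,\kappa,\chi_d)$, which is nonnegative by Lemma 2.

*Case 2: $\tau\le\kappa$.* Now $\theta\le1$, so $\rho\le1/2$ and $\theta=2\rho$. Put

$$Q(u)=\int_0^u\bar q,\qquad A(u)=\frac1u\int_0^uQ.$$

The function $Q$ is concave, $Q(\tau)\ge2\rho$ and $A(\tau)=\rho\kappa\ge\rho$. Integration by parts and (A.9) give, for $b\in[0,\sigma]$,

$$M:=\kappa V=Q(\tau)-A(\tau)=\frac1\tau\int_0^\tau u\,\bar q(u)\,du\ge\frac{b\tau}2+\frac{2\rho^2(1-b)}\tau. \tag{A.10}$$

Thus $V>0$, and $V\ge\sigma\tau/(2\kappa)\ge\sigma\rho$.

Suppose that the right side of (A.7) has a positive zero. Then $\sigma>0$. With $R=Q(\infty)-Q(\tau)$ we have $Q(\tau+u)-Q(\tau)\le\min\{\sigma u,R\}$. Lemma 2, applied with $v=V/\sigma\ge\rho$ and $d=R/\sigma$, yields $v<1$ and

$$R\ge Mf(v)/v\ge Mf(\rho)/\rho=2M/\gamma.$$

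Let $\tau'$ be the first time at which $Q(\tau')=Q(\tau)+2M/\gamma$. Somebody litters until $\tau'$. Hence $\tau'<T^*<2$, and monotonicity of $Y$ in $\kappa$ gives

$$Y(\tau';\rho,\Lambda,\bar q)\ge0. \tag{A.11}$$

We shall contradict (A.11). By (A.10), $\tau'-\tau\ge2M/(\gamma\sigma)\ge\tau/\gamma$. By concavity, the mean of $Q$ over $[\tau,\tau']$ is at least $Q(\tau)+M/\gamma=A(\tau)+\lambda M$. Therefore

$$A(\tau')\ge A(\tau)+\Big(1-\frac\tau{\tau'}\Big)\lambda M\ge A(\tau)+\frac M\gamma=\Big(1-\frac1\gamma\Big)A(\tau)+\frac{Q(\tau)}\gamma\ge\rho\lambda.$$

If $\tau'\le\lambda$, then, since $Q$ is strictly increasing on $[0,\tau']$,

$$Y(\tau';\rho,\Lambda,\bar q)<Y(\tau';\rho,\lambda,\bar q)=\tau'\big(\rho-A(\tau')/\lambda\big)\le0,$$

contrary to (A.11).

It remains to consider $\tau'>\lambda$. Let $b\in(0,\sigma]$ be the mean of $\bar q$ over $[\tau,\tau']$. Then $b(\tau'-\tau)=2M/\gamma\ge M$, and (A.10) gives

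$$2\rho^2(1-b)\le b\big(\tau\tau'-\tfrac32\tau^2\big)\le\tfrac16b\,\tau'^2\le\tfrac23b. \tag{A.12}$$

By (A.9) and concavity, $Q(u)\ge bu+(1-b)\min\{u,\theta\}$ on $[0,\tau']$. Hence

$$Y(\tau';\rho,\Lambda,\bar q)\le b\,Y(\tau';\rho,\Lambda,1)+(1-b)\,Y(\tau';\rho,\Lambda,\chi_\theta).$$

Since $(1-\rho)\lambda=(6-5\rho)/4\ge7/8$,

$$Y(\tau';\rho,\Lambda,1)=\frac\Lambda2-(1-\rho)\tau'<\frac56-\frac78=-\frac1{24}.$$

Moreover $T^*-\tau'<\rho(2-\lambda)<\rho/2$, so (A.6) gives $Y(\tau';\rho,\Lambda,\chi_\theta)<\rho^2/8$. By (A.12),

$$Y(\tau';\rho,\Lambda,\bar q)<-\frac b{24}+\frac{(1-b)\rho^2}8\le0.$$

This again contradicts (A.11), and part (a) is proved.

(b) First let $\Lambda>\gamma$. Give one player memory $\Lambda$ and all others memory 1. The majority stop at time $\theta$ with $V=\min\{\rho,1-\rho\}$. Afterwards $\bar q\le1/N$, so for large $N$ their $\bar D$ stays negative and bounded away from zero. The remaining player has

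$$y(u)\ge Y(u;\rho-1/N,\Lambda,\chi_\theta).$$

By Lemma 2 this is positive for all $u>0$ once $\theta<\Lambda f(\rho-1/N)$, which holds for large $N$. Her final $\bar D$ is $\rho-1/N>0$. The solution is regular.

If $\Lambda^*<\Lambda\le\gamma$, then $\lambda<\Lambda\le\gamma<2$, which forces $\rho<1/2$. Give one player memory 1 and all others memory $\Lambda$. The single player stops at time $2\rho$ with $\bar L=2\rho$. From then on $\bar q=1-1/N$ until the next switch.

Neglect the term $1/N$ for a moment. The majority then stop at time $2\rho\Lambda$ with $V=\rho$. For the single player, (A.7) becomes $Y(u;\rho,1,\chi_d)$ with $d=2\rho(\Lambda-1)$, so that $f(\rho)<d<2\rho$. This function equals $\rho u-u^2/2>0$ on $(0,d]$. By Lemma 2 it has a first zero after $d$, at which her $\bar D$ is positive.

Both switching times are simple zeros. They therefore persist for large $N$, in the same order, and the values of $\bar D$ at them converge to those just found. After the relapse $\bar q=1/N$. The single player's $\bar L$ never exceeds $2\rho+1/N$, and the majority's $\bar C$ never exceeds $1/N$. For large $N$, every $\bar D_I$ thus keeps its sign and stays away from zero. The solution is regular, and Lemma 1 applies. □

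**Proof of Theorem 4.** By induction on $j$, the background of class $S_j$ in Lemma 1 is $B=h-s$, where $h=h_j$ and $s=s_j$. We construct a regular solution in which the members of the class act alike and finally abstain exactly under condition (8).

Pollution is $h$ while they litter and $B$ while they abstain. During the first unit of time spent littering, $\bar L$ moves linearly from $q_0$ to $h$, and then it stays there. In the same way $\bar C$ moves from $q_0$ to $B$. Call a list *renewed* once its action has been used for one unit of time. Assumption 4 excludes $h=q_0+\rho$.

If $h<q_0+\rho$, then $\bar D\ge\min\{\rho,\rho+q_0-h\}>0$ throughout, and the class litters for ever.

If $h>q_0+\rho$ and $B\le q_0$, then $s>\rho$. As in the proof of Theorem 2(b), the class stops with $\bar D<0$. Thereafter $\bar D$ is nonincreasing, so it abstains for ever.

Finally let $h>q_0+\rho$ and $B>q_0$. Call a maximal interval of constant action a *phase*. The function $\bar D$ is nonincreasing in littering phases and nondecreasing in abstention phases. Its integral over a finite phase is zero. So every finite phase ends with $\bar D$ nonzero and of the sign opposite to that at its start.

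If a phase ends before its list is renewed, $\bar D$ is affine on it and is exactly reversed. As long as neither list is renewed, each completed phase therefore starts with $|\bar D|=\rho$ and raises the mean of its list by $2\rho$. This can happen only finitely often. A phase that starts with its own list renewed has constant $\bar D$ and never ends. Hence there is a last phase.

Suppose that it is a littering phase, and let $\bar C$ denote the constant mean of the other list. Then

$$0\le\bar D(\infty)=\rho-h+\bar C\le\rho-s,$$

so $s<\rho$. To see that $\bar D(\infty)\ne0$, consider the lists at the start of the phase. If the littering list is renewed, $\bar D$ is constant and positive. If the abstention list is renewed, $\bar D(\infty)=\rho-s\neq0$. If neither is renewed, then $\bar C=q_0+2i\rho$ for an integer $i\ge0$. In that case $\bar D(\infty)=(2i+1)\rho-(h-q_0)$, which is nonzero by Assumption 4.

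Suppose instead that it is an abstention phase. Then

$$0\ge\bar D(\infty)=\rho-\bar L+B\ge\rho-s,$$

so $s>\rho$. As before, either $\bar D$ is constant and negative in this phase, or $\bar D(\infty)=\rho-s$, or $\bar D(\infty)=(B-q_0)-(2i-1)\rho$ for an integer $i\ge1$. None of these values is zero.

The solution is thus regular in every case, and Lemma 1 proves the theorem. For $q_0=0$, the second inequality in (8) follows from the first because $h_j\ge s_j$. Eq. (9) then follows from Eq. (1). □
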